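# THE CRITICAL BANDWIDTH AS AN ERROR BOUND FOR THE MODE IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ be a unimodal regression function on $[0,1]$ with mode $\theta$. We halve the bandwidth of the Nadaraya–Watson estimator as long as the estimated curve stays unimodal, either everywhere (a dyadic version of Silverman's critical bandwidth) or in a window around the previous mode. The last accepted bandwidth $\hat h$ turns out to bound the error of the corresponding mode $\hat\theta$. For a smooth, compactly supported, log-concave kernel and independent symmetric errors, $\hat\theta\pm15\hat h$ covers $\theta$ with probability at least $87/88$. This holds for every sample size, design and unimodal $m$, under arbitrary heteroscedasticity and without moment conditions. Other levels, and asymmetric errors of bounded kurtosis, are also treated. For cosine power kernels, bounded error variance and a design density bounded away from zero and infinity, the windowed interval has length of optimal order, with no logarithmic factor, at every concave $m$ and every strictly unimodal $m$ with a regularly varying peak. For peaks of power type, under further regularity conditions and with a randomized initial bandwidth, we obtain the joint limit law of $\hat h$, $\hat\theta$ and the estimated size of the peak. At a quadratic peak it yields simultaneous confidence intervals for $\theta$ and $m(\theta)$ without pilot estimation.

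**AMS Subject Classification:** 62G05, 62G08, 62G15.

**Key words and phrases:** Nonparametric regression, random design, mode, Nadaraya–Watson estimator, critical bandwidth, honest confidence intervals, functional central limit theorems.

## 1. INTRODUCTION

Consider a response $Y$, a design variable $X$ with values in $[0,1]$, and the regression function $m(x)=E(Y\mid X=x)$. The location $\theta$ and the size $m(\theta)$ of the peak of $m$ are commonly estimated by those of a kernel estimator $\hat m_h$. One then has to choose the bandwidth $h$ from the data and to say how accurate the result is.

Ziegler (2004) answered both questions for the Nadaraya–Watson estimator by a plug-in rule and a joint central limit theorem, continuing the work of Müller (1989) on fixed designs. This requires $m''(\theta)<0$, three derivatives of $m$ and of the design density near $\theta$, and several pilot estimators. It does not apply to cusps or flat tops, and it gives no guarantee at a given sample size.

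Our main aim is to show that, for unimodal $m$, both questions can be answered by looking only at the shape of $\hat m_h$. Decrease $h$ along a dyadic grid until $\hat m_h$ ceases to be unimodal. Let $\hat h$ be the last accepted bandwidth and $\hat\theta$ the mode found there. We prove three things.

1. For compactly supported log-concave kernels, and independent errors that are symmetric or of bounded kurtosis, an explicit multiple of $\hat h$ bounds $|\hat\theta-\theta|$ with prescribed probability. The interval is *honest*: the guarantee holds for all $n$, all designs and all unimodal $m$ (Theorem 3.2).
2. For cosine power kernels, a regular design and bounded error variance, a windowed form of the rule gives intervals of optimal order at concave functions and at strictly unimodal functions with regularly varying peaks (Theorems 3.5 and 3.6). If $m(\theta)-m(x)$ behaves like $|x-\theta|^\alpha$, this order is $n^{-1/(2\alpha+1)}$, and $\alpha>0$ need not be known.
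3. For peaks of power type, under the conditions of Theorem 3.7, bandwidth, location and size have a joint limit law. At a quadratic peak it becomes free of unknown quantities after self-normalization (Corollary 3.8).

The smallest bandwidth giving a unimodal estimate was introduced by Silverman (1981) as a test statistic for multimodality of a density. Mammen et al. (1992) determined its order at a nondegenerate mode, and Hall and York (2001) used its limit law to calibrate the test. Non-Gaussian kernels were studied by Hall et al. (2004), and versions for regression by Bowman et al. (1998) and Harezlak and Heckman (2001). Modes are also located at this bandwidth in practice (Ameijeiras-Alonso et al. (2021)). We know of no earlier result showing that it bounds the error of the mode.

Adaptive estimators of the mode are due, among others, to Shoung and Zhang (2001), Klemelä (2005) and Arias-Castro et al. (2022); the last paper also zooms in recursively. Honest intervals under unimodality alone can be derived from multiscale tests (Dümbgen and Spokoiny (2001)), at the cost of a logarithmic factor. For densities, see Paul and Kuchibhotla (2025). The closest optimality result is that of Cai et al. (2024), whose intervals are optimal at each convex function, under Gaussian noise and with coverage over convex functions. For the location of the extremum we obtain the same kind of optimality, with coverage over all unimodal functions and without knowledge of the noise level. Pivotal limit laws under convexity were found by Deng et al. (2023).

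Section 2 defines the rule and lists the conditions. Section 3 contains the results and their proofs. Three elementary facts are deferred to the Appendix.

## 2. FRAMEWORK

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)$, and put $\varepsilon_i:=Y_i-m(X_i)$. We always assume that $m$ is *unimodal with mode* $\theta\in[0,1]$, that is, nondecreasing on $[0,\theta]$ and nonincreasing on $[\theta,1]$. If several points have this property, the results hold for each of them. For symmetric errors without a mean, $m(x)$ denotes the centre of symmetry.

The kernel $K$ is a symmetric, log-concave, continuously differentiable probability density which is positive exactly on $(-1,1)$. Write $K_i:=K((x-X_i)/h)$, $K_i':=K'((x-X_i)/h)$ and $S:=\sum_iK_i$. The Nadaraya–Watson estimator is $\hat m_h(x):=\sum_iK_iY_i/S$, with $0/0:=0$. Where $S>0$, the quantity $hS^2\hat m_h'(x)$ equals

$$D_h(x):=\sum_{i<j}(Y_i-Y_j)(K_i'K_j-K_iK_j').\tag{1}$$

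This expression is defined for all $x$. It involves only observations with $X_i$ in the *window* $(x-h,x+h)$.

We say that $\hat m_h$ is *unimodal on an interval* $J\subset[0,1]$ *with peak* $t\in J$ if $D_h>0$ on $J\cap[0,t)$, $D_h<0$ on $J\cap(t,1]$, and $t$ is not an endpoint of $J$ other than $0$ or $1$.

**The rule.** Fix $h_0\in(1/4,1/2]$ and a *reach* $\lambda\in[12,\infty]$. Put $h_k:=2^{-k}h_0$ for $k\ge-1$, and $\hat\theta_{-1}:=1/2$. For $k=0,1,\dots$ let

$$J_k:=[\hat\theta_{k-1}-\lambda h_{k-1},\ \hat\theta_{k-1}+\lambda h_{k-1}]\cap[0,1].$$

If $\hat m_{h_k}$ is unimodal on $J_k$, step $k$ is *accepted* and $\hat\theta_k$ is the peak. Otherwise we stop and report

$$\hat h:=h_{k-1},\qquad\hat\theta:=\hat\theta_{k-1},\qquad\hat M:=\hat m_{\hat h}(\hat\theta).$$

The rule stops, because $D_h\equiv0$ once no window contains two distinct design points. For $\lambda=\infty$ it is Silverman's rule on a dyadic grid. A finite reach lets it ignore ripples far from the peak.

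**Conditions.** Each result states which of the following it needs.

**(E$_p$)** For a given $p\in(0,1/2]$ and all real weights $w_i$,
$$P\Big(\sum_iw_i\varepsilon_i\le0\ \Big|\ X_1,\dots,X_n\Big)\ge p.$$

Conditionally symmetric errors satisfy this with $p=1/2$. Conditionally centred errors with conditional kurtosis at most $\kappa$, where $\kappa\ge3$, satisfy it with $p=1/(4\kappa)$ (Lemma A1).

**(K)** On $[-1,1]$, $K(u)$ is proportional to $\cos^r(\pi u/2)$ for some $r\ge5$. In particular, $K\in C^4(\mathbb R)$.

**(D)** $X$ has a density $g$ with $0<g_0\le g\le g_1$ on $[0,1]$. Moreover, $E(\varepsilon_1\mid X_1)=0$ and $s^2(x):=\operatorname{Var}(Y\mid X=x)\le\sigma^2$.

**(P)** We have $0<\theta<1$, $m$ is strictly monotone on either side of $\theta$, and
$$m(\theta)-m(\theta\pm u)\sim c_\pm u^\alpha\qquad(u\downarrow0)$$
with $\alpha,c_+,c_->0$. The functions $g$ and $s^2$ are continuous at $\theta$, $s^2(\theta)>0$, and $E(|\varepsilon_1|^{2+\eta}\mid X_1)$ is bounded for some $\eta>0$.

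**(G)** The exponent in (P) satisfies $\alpha>3/2$, and for some $\gamma>0$ and all $x,y$ on the same side of $\theta$,
$$|m(y)-m(x)|\ge\gamma\,\big||y-\theta|^\alpha-|x-\theta|^\alpha\big|.$$

Condition (G) is needed only for $\lambda=\infty$. It holds with $\alpha=2$ if $m\in C^1[0,1]$, $m''(\theta)<0$ and $m'$ vanishes only at $\theta$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $r$, $\lambda$, $g_0$ and $g_1$.

## 3. CONFIDENCE INTERVALS AND LIMIT THEOREMS FOR THE CRITICAL BANDWIDTH

If $\hat\theta$ lies many bandwidths to the right of $\theta$, the estimator rises along a stretch where $m$ does not. At a fixed bandwidth this is unlikely, by the sign argument familiar from intervals for a median (see also Kuchibhotla et al. (2024)). The difficulty is that the number of bandwidths tried is unbounded. We avoid paying for it by showing that, at every scale, a misleading rise is much less likely than a valley, and a valley stops the rule.

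For an integer $N\ge2$ put

$$R:=\sum_{i=0}^N\left[\binom Ni-1\right]\Big(\frac p{1-p}\Big)^i.$$

Then $R>0$ and $R\ge(1-p)^{-N}-N-1$. For $p=1/2$ we have $R=2^N-N-1$.

**PROPOSITION 3.1.** *Let $\xi_{k,i}$, $k\ge k_0$, $1\le i\le N$, be independent indicators with $P(\xi_{k,i}=1)\le1-p$. Let $A_k$ be the event that row $k$ consists of ones, and $V_k$ the event that some zero precedes some one in row $k$. Put $H_k:=A_k\cap\bigcap_{j<k}V_j^c$. Then*

$$\sum_kP(H_k)\le\frac1R\qquad\text{and}\qquad P\Big(\bigcup_kH_k\Big)\le\frac1{1+R}.$$

*Proof.* Write $a_k:=P(A_k)$ and $v_k:=P(V_k)$. Each indicator satisfies $P(\xi=0)\ge\frac p{1-p}P(\xi=1)$. So a given pattern with $i$ zeros has probability at least $(p/(1-p))^ia_k$. All patterns with $i$ zeros belong to $V_k$, except the one in which the zeros come last. Hence $v_k\ge Ra_k$, and

$$\sum_kP(H_k)\le\frac1R\sum_kv_k\prod_{j<k}(1-v_j)\le\frac1R.$$

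On $\bigcup_kH_k$, the first row in which $A_k$ or $V_k$ occurs is a row of ones. Since $A_k$ and $V_k$ are disjoint, this has probability

$$\sum_ka_k\prod_{j<k}(1-a_j-v_j)\le\frac1{1+R}\sum_k(a_k+v_k)\prod_{j<k}(1-a_j-v_j)\le\frac1{1+R}.\qquad∎$$

**THEOREM 3.2** (Finite-sample coverage). *Assume* (E$_p$), *and let $N\ge2$ and $\lambda\ge6N$. Then, for every $n$ and every unimodal $m$,*

$$P\big(|\hat\theta-\theta|>(4N-1)\hat h\ \big|\ X_1,\dots,X_n\big)\le\frac{2(1-p)^N}{R}.\tag{2}$$

*For symmetric errors the bound is $2^{1-N}/(2^N-N-1)$. Thus $\hat\theta\pm11\hat h$ has level at least $15/16$ if $\lambda\ge18$, and $\hat\theta\pm15\hat h$ has level at least $87/88$ if $\lambda\ge24$.*

*Proof.* We condition on the design, so that the errors are independent. Call an accepted step $k$ *wrong* if $|\hat\theta_k-\theta|>(4N-1)h_k$. If step $0$ is not accepted, the interval contains $[0,1]$. By symmetry it therefore suffices to bound by $(1-p)^N/R$ the probability that a wrong step exists and that the first one has $\hat\theta_k>\theta$.

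Let $k_0$ be the smallest $k\ge0$ with $\theta+(4N-1)h_k\le1$. If there is none, or if $k<k_0$, step $k$ cannot be wrong to the right. For $k\ge k_0$ consider the points

$$x_{k,i}:=\theta+(2i-1)h_k,\qquad i=1,\dots,2N.$$

Their windows at bandwidth $h_k$ are disjoint and lie to the right of $\theta$. Call the first $N$ points *inner* and the last $N$ *outer*. The outer windows of step $k$ lie in $(\theta+2Nh_k,\theta+4Nh_k)$. Consequently, the outer windows of any step $j<k$ are disjoint from all windows of step $k$.

Since $K'/K$ is nonincreasing, $K_i'K_j-K_iK_j'\ge0$ whenever $X_i\ge X_j$. Thus (1), with $m(X_i)$ in place of $Y_i$, is nonpositive if $m$ is nonincreasing in the window. (This is the monotonicity-preserving property of log-concave kernels; cf. Mukerjee (1988).) The rest of (1) is a linear combination of the errors. By (E$_p$),

$$P\big(D_{h_k}(x_{k,i})>0\big)\le1-p.\tag{3}$$

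The indicators of the events in (3) at the outer points form an array as in Proposition 3.1. Let $B_k$ be the event that $D_{h_k}>0$ at all inner points of step $k$. It is independent of $H_k$, and $P(B_k)\le(1-p)^N$.

Suppose that $k$ is the first wrong step and that $\hat\theta_k>\theta$. Let $k_0\le j\le k$. We claim that $J_j$ contains all the points $x_{j,i}$. For $j=0$ we have $J_0=[0,1]$. For $j\ge1$, step $j-1$ was not wrong, so

$$|x_{j,i}-\hat\theta_{j-1}|\le(4N-1)(h_j+h_{j-1})\le6Nh_{j-1}\le\lambda h_{j-1}.$$

As step $j$ was accepted, a nonpositive value of $D_{h_j}$ cannot precede a positive one on $J_j$. Hence $V_j$ does not occur. Moreover, all $x_{k,i}$ lie to the left of $\hat\theta_k$, so $A_k$ and $B_k$ occur. The probability in question is therefore at most

$$\sum_kP(H_k\cap B_k)\le(1-p)^N/R.\qquad∎$$

The argument also covers the problem for which the critical bandwidth was invented.

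**COROLLARY 3.3** (The mode of a density). *Let $X_1,\dots,X_n$ be i.i.d. with a unimodal density $f$ on $[0,1]$ with mode $\theta$. Apply the rule to the kernel density estimator, that is, with $D_h(x):=\sum_iK_i'$. If $N\ge2$ and $\lambda\ge6N$, then*

$$P\big(|\hat\theta-\theta|>(4N-1)\hat h\big)\le2/(2^N-N).$$

*Proof.* The rule stops, since for small $h$ the function $D_h$ vanishes on a subinterval of $J_k$. We use only the outer windows. For each observation, condition on which of these windows contains it, if any, and on its distance $d$ from the centre $x$ of that window. The sides on which the observations lie are then independent.

The right side has probability $f(x+d)/(f(x+d)+f(x-d))\le1/2$, where $f:=0$ outside $[0,1]$. The observation contributes $|K'(d/h)|$ to $D_h(x)$ if it lies on the right, and $-|K'(d/h)|$ otherwise. So $D_h(x)$ is stochastically dominated by a symmetric variable, and (3) holds with $p=1/2$, independently over the outer windows. Now argue as before, using the second bound of Proposition 3.1. ∎

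To bound the length of the interval we must show that the rule does not stop too early. The next lemma is a quantitative form of the variation diminishing argument of Karlin (1968). It needs no smoothness of $m$ or $g$.

**LEMMA 3.4.** *Assume* (K) *and* (D). *Let $h\le1/2$, let $I\subset[0,1]$ be an interval of length $h$, and let $I^+$ be the set of points of $[0,1]$ within distance $h$ of $I$. Suppose that $|m(y)-m(x)|\ge\omega>0$ for all $[x,y]\subset I^+$ of length $h/8$ with $\theta\notin(x,y)$. Then, with probability at least*

$$1-\frac{C\sigma^2}{nh\omega^2}-Ce^{-cnh},$$

*we have $S>0$ on $I$, and for all $x\in I$:*

(a) *if $\hat m_h'(x)=0$, then $\hat m_h''(x)<0$;*

(b) *$\hat m_h'(x)>0$ if $x\le\theta-h$, and $\hat m_h'(x)<0$ if $x\ge\theta+h$.*

*The constants do not depend on $\lambda$.*

*Proof.* Divide $I^+$ into pieces with lengths between $h/160$ and $h/80$. By Chernoff's bound, outside an event of probability $Ce^{-cnh}$, each piece holds between $cnh$ and $Cnh$ design points. Fix such a design. Every subinterval of $I^+$ of length $h/40$ then holds at least $cnh$ points. On $I$ we have $S\ge cnh$ and $h^l|S^{(l)}|\le Cnh$ for $l\le3$.

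Write $\hat m_h=f+e$, where $f:=\sum_iK_im(X_i)/S$. For $l\le3$, $h^le^{(l)}(x)$ is a combination of at most $Cnh$ errors with weights bounded by $C/(nh)$. By Lemma A2,

$$E\sup_I\big(h|e'|+h^2|e''|\big)^2\le C\sigma^2/(nh).\tag{4}$$

Now fix $x\in I$. Let $\mathbb E$ and $\operatorname{Cov}$ refer to the probability weights $K_i/S$ on the design points in the window. Put $\tau_i:=K_i'/K_i$, which is strictly increasing in $X_i$. Under (K) we have $K''/K=(1-1/r)(K'/K)^2-r\pi^2/4$. Differentiation gives

$$hf'=\operatorname{Cov}(m,\tau),\qquad h^2f''=(1-1/r)\operatorname{Cov}(m,\tau^2)-2\,\mathbb E\tau\cdot\operatorname{Cov}(m,\tau),\tag{5}$$

with $|\mathbb E\tau|=h|S'|/S\le C$.

We claim that every polynomial $q(\tau)=q_2\tau^2+q_1\tau+q_0$ with $q_0^2+q_1^2+q_2^2=1$ satisfies

$$\mathbb E\big(|m-f(x)|\,|q(\tau)|\big)\ge c\,\omega.\tag{6}$$

One of $[x-3h/4,x]$ and $[x,x+3h/4]$ lies in $[0,1]$. It contains an interval of length $3h/8$ on one side of $\theta$. The values of $m$ on the two outer thirds of this interval differ by at least $\omega$. So $|m-f(x)|\ge\omega/2$ throughout one of these thirds.

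Cut that third into five equal parts. On the first, third and fifth part, the values of $\tau$ are bounded by $C$, and values from different parts are at least $c$ apart. By Lagrange interpolation, $|q(\tau)|\ge c$ throughout at least one of the three parts. Each part has weight at least $c$, which proves (6).

By unimodality, the design points in the window with $m(X_i)>f(x)$ are consecutive. There is at least one, by (6) and $\mathbb Em=f(x)$. Let $\tau_-$ and $\tau_+$ be their smallest and largest $\tau$-values. Take $q$ to be the normalized positive multiple of $(\tau-\tau_-)(\tau-\tau_+)$. Then $(m-f(x))q(\tau)\le0$ at all design points in the window, and (6) gives

$$q_2\operatorname{Cov}(m,\tau^2)+q_1\operatorname{Cov}(m,\tau)\le-c\,\omega,\qquad0<q_2\le1.$$

Together with (5), this shows that for a sufficiently small constant $c_1>0$,

$$h|f'(x)|\le c_1\omega\quad\Longrightarrow\quad h^2f''(x)\le-c_1\omega.\tag{7}$$

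If $x\ge\theta+h$, then $m$ is nonincreasing in the window. We may then take $q$ to be a positive multiple of $\tau-\tau_+$ and obtain $hf'(x)\le-c_1\omega$, after decreasing $c_1$ if necessary. Likewise $hf'(x)\ge c_1\omega$ if $x\le\theta-h$.

These inequalities and (7) imply (a) and (b) whenever $\sup_I(h|e'|+h^2|e''|)<c_1\omega$. Markov's inequality and (4) finish the proof. ∎

Let $\Omega(h)$ be the event that $S>0$, (a) and (b) hold throughout

$$I(h):=[\theta-(2\lambda+2)h,\ \theta+(2\lambda+2)h]\cap[0,1].$$

Then

$$\text{on }\ \Omega(h_0)\cap\dots\cap\Omega(h_k),\ \text{ steps }0,\dots,k\text{ are accepted and }|\hat\theta_k-\theta|\le h_k.\tag{8}$$

This follows by induction. If $|\hat\theta_{k-1}-\theta|\le h_{k-1}$, then $J_k$ lies in $I(h_k)$ and contains all points of $[0,1]$ within $2h_k$ of $\theta$. By (a), $J_k$ holds at most one stationary point, and such a point is a maximum. By (b), the maximizer on $J_k$ is within $h_k$ of $\theta$.

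For finite $\lambda$, let $\omega(h)$ be the infimum of $|m(y)-m(x)|$ over all intervals $[x,y]\subset[0,1]$ of length $h/8$ that lie within $(2\lambda+3)h$ of $\theta$ and satisfy $\theta\notin(x,y)$. Covering $I(h)$ by boundedly many intervals of length $h$ gives

$$P\big(\Omega(h)^c\big)\le\frac{C\sigma^2}{nh\,\omega(h)^2}+Ce^{-cnh}.\tag{9}$$

The benchmark for the length is defined by the flatter side of the peak. With $m:=-\infty$ outside $[0,1]$, put

$$\Delta(u):=m(\theta)-\max\{m(\theta-u),m(\theta+u)\},$$

$$\ell_n(m):=\max\Big(\frac1n,\ \sup\{u>0:nu\Delta(u)^2\le\sigma^2\}\Big).$$

If $\Delta(u)\asymp u^\alpha$, then $\ell_n(m)\asymp n^{-1/(2\alpha+1)}$.

**THEOREM 3.5** (Length of the interval). *Assume* (K) *and* (D), *and let $\lambda<\infty$.*

(i) *If $\omega(h)\ge\gamma\Delta(h/8)$ for some $\gamma\in(0,1]$ and all $h\le1/2$, then for all $n$ and $t>0$,*
$$P\big(\hat h+|\hat\theta-\theta|>t\,\ell_n(m)\big)\le C/(\gamma^2t).$$

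(ii) *For every concave $m$ and every $n$,*
$$E\big(\hat h+|\hat\theta-\theta|\big)\le C\,\ell_n(m).$$

(iii) *Let $0<\theta<1$, let $m$ be strictly monotone on either side of $\theta$, and let $m(\theta)-m(\theta\pm u)$ be regularly varying at $0$ with positive, possibly different, indices. Then the hypothesis of* (i) *holds for some $\gamma$. In particular, $\hat h+|\hat\theta-\theta|=O_P(\ell_n(m))$.*

*Proof.* Write $\ell:=\ell_n(m)$. On the event in (8) we have $\hat h\le h_k$. Later steps move the mode by at most $\sum_{j\ge k}\lambda h_j=2\lambda h_k$. Hence

$$\hat h+|\hat\theta-\theta|\le(2\lambda+2)h_k.$$

(i) Since $\Delta$ is nondecreasing, $nh\Delta(h/8)^2\ge\sigma^2h/\ell$ for $h>8\ell$. Also $nh\ge h/\ell$. Summing (9) over $h_0,\dots,h_k$ shows that the event in (8) fails with probability at most $C\gamma^{-2}\ell/h_k$ if $h_k>8\ell$.

The assertion is trivial if $t\ell\ge2$, and also if $t\le32(\lambda+1)$. Otherwise take the largest $h_k\le t\ell/(2\lambda+2)$. It exceeds $t\ell/(4\lambda+4)>8\ell$, and the assertion follows.

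(ii) For concave $m$, increments over intervals of equal length grow with the distance from $\theta$. So $\omega(h)\ge\Delta(h/8)$. Moreover, $\Delta(tu)\ge t\Delta(u)$ for $t\ge1$, whence $nh\Delta(h/8)^2\ge c\sigma^2(h/\ell)^3$ for $h>8\ell$. The proof of (i) now gives the tail bound $Ct^{-3}$, which we integrate.

(iii) Let $\Delta_+(u):=m(\theta)-m(\theta+u)$ have index $\alpha_+$. As $h\to0$, the monotone functions $a\mapsto\Delta_+(ah)/\Delta_+(h/8)$ converge to $(8a)^{\alpha_+}$, uniformly on $[0,2\lambda+3]$. The increments of this limit over intervals of length $1/8$ are bounded below. The same holds on the left. This proves the hypothesis for $h\le h_*$, say.

For $h_*\le h\le1/2$, strict monotonicity bounds $\omega(h)$ away from zero, and $\Delta(h/8)$ is bounded. ∎

A standard two-point argument shows that no honest interval has smaller order at any function.

**THEOREM 3.6** (Lower bound). *Let the errors be $N(0,\sigma^2)$ and independent of the design, and let $g\le g_1$. Let $\mathcal M$ be the class of all unimodal functions or that of all concave ones. Suppose that an interval $I_n$ covers each mode of each $m\in\mathcal M$ with probability at least $1-\delta$. Then, for every $m\in\mathcal M$ and $0<a\le1/(2g_1)$,*

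$$P_m\big(|I_n|\ge a\,\ell_n(m)\big)\ge1-2\delta-\sqrt{2g_1a}.$$

*Proof.* Put $u:=a\ell_n(m)$ and $m_1:=\min\{m,\ m(\theta)-\Delta(u)\}$. Then $m_1\in\mathcal M$, and one of the points $\theta\pm u$ is a mode of $m_1$. The two functions differ only on $(\theta-u,\theta+u)$, and there by at most $\Delta(u)$.

If $\ell_n(m)=1/n$, the total variation distance between the two laws of the sample is at most the probability that this interval holds a design point, hence at most $2g_1a$. Otherwise $nu\Delta(u)^2\le a\sigma^2$, so the Kullback–Leibler divergence is at most $g_1a$, and Pinsker's inequality applies.

In both cases the distance is at most $\sqrt{2g_1a}$. Under $m$, the interval therefore contains both modes with at least the stated probability. ∎

We now turn to the joint behaviour of location and size. Assume (P). Put $\bar c:=(c_++c_-)/2$ and define the scales $b_n$ and $d_n$ by

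$$n\,g(\theta)\,\bar c^{\,2}\,b_n^{2\alpha+1}=s^2(\theta),\qquad d_n:=\bar c\,b_n^\alpha.$$

Let $\varphi(y):=(c_\pm/\bar c)|y|^\alpha$ for $\pm y\ge0$. With a two-sided Brownian motion $W$, define

$$Z_v(u):=\frac1v\int K\Big(\frac{u-y}v\Big)\big(dW(y)-\varphi(y)\,dy\big),\qquad v>0,\ u\in\mathbb R.$$

Integration by parts shows that $Z_v$ has $C^3$ paths.

To remove the effect of the grid we take $h_0:=2^{-1-U}$, where $U$ is uniform on $[0,1)$ and independent of the data. The preceding results hold conditionally on $U$.

The *limit rule* is the rule of Section 2, applied on $\mathbb R$ to the curves $Z_{v_j}$. Here $v_j:=2^{-V-j}$ for $j\in\mathbb Z$, and $V$ is uniform on $[0,1)$ and independent of $W$. The rule starts at $j=-\infty$, in the sense made precise in Step 3 below. Let $v_*$ be its last accepted bandwidth and $u_*$ the corresponding peak.

**THEOREM 3.7** (Joint limit law of bandwidth, location and size). *Assume* (K), (D) *and* (P), *and let $h_0$ be randomized as above. Suppose that $48\le\lambda<\infty$, or that $\lambda=\infty$ and* (G) *holds. Then almost surely $0<v_*<\infty$ and $Z''_{v_*}(u_*)<0$, and*

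$$\Big(\frac{\hat h}{b_n},\ \frac{\hat\theta-\theta}{b_n},\ \frac{\hat M-m(\theta)}{d_n},\ \frac{b_n^2\,\hat m_{\hat h}''(\hat\theta)}{d_n}\Big)\xrightarrow{\mathcal L}\big(v_*,\ u_*,\ Z_{v_*}(u_*),\ Z''_{v_*}(u_*)\big).$$

*Proof.* The fractional part of $U+\log_2b_n$ is uniform and independent of the data. We condition on its being equal to a fixed value $V$. The bandwidths of the rule are then the numbers $v_jb_n\le1/2$. The unconditional statement follows by dominated convergence. In this proof, constants may depend on the law of $(X,Y)$.

*Step 1: a functional central limit theorem.* Put

$$Z_{n,v}(u):=\big(\hat m_{vb_n}(\theta+ub_n)-m(\theta)\big)/d_n.$$

We claim that $Z_{n,v}\to Z_v$ in law in $C^2[-T,T]$, for every $T$ and jointly for finitely many $v$.

Let $y_i:=(X_i-\theta)/b_n$ and $\nu_n:=ng(\theta)b_n$. Then $\nu_n\to\infty$ and $\nu_nd_n^2=s^2(\theta)$. We have $Z_{n,v}=(Q_1+Q_2)/Q_3$, where $Q_1$, $Q_2$, $Q_3$ are the sums

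$$\frac1{v\nu_n}\sum_iK\Big(\frac{u-y_i}v\Big)\zeta_i\qquad\text{with}\qquad\zeta_i=\frac{\varepsilon_i}{d_n},\quad\frac{m(X_i)-m(\theta)}{d_n},\quad1,$$

respectively.

The derivatives of $Q_2$ and $Q_3$ up to order three have variances $O(1/\nu_n)$, uniformly on $[-T,T]$. By (P), their means converge uniformly to the corresponding derivatives of $EZ_v$ and of the constant $1$. Lemma A2 gives convergence in probability in $C^2[-T,T]$.

The process $Q_1$ is centred, and its covariances converge to those of $Z_v$, jointly in $v$. Lyapunov's condition holds with a sum of order $\nu_n^{-\eta/2}$. The derivatives of $Q_1$ up to order three have bounded variances, so $Q_1$ is tight by Lemma A2. This proves the claim.

*Step 2: stability.* Apply Lemma A3 to $(Z_v',Z_v'')$ and, for finite $\lambda$, to

$$u\mapsto\big(Z_v'(u),\ Z'_{v/2}(u\pm\lambda v)\big).$$

These processes are Gaussian with constant nonsingular covariance matrices. Hence, almost surely, all stationary points of all $Z_{v_j}$ are nondegenerate, and none is an endpoint of an interval examined by the rule. Any given deterministic point is almost surely not stationary either.

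At such paths, the number, types and positions of the stationary points in the intervals examined are stable under small $C^2$ perturbations. So the outcome of finitely many steps, carried out within a compact set, is an almost surely continuous functional of the curves.

*Step 3: large bandwidths and distant points.* For finite $\lambda$, Theorem 3.5 (iii) gives $\omega(h)\ge ch^\alpha$, and (9) applies. For $\lambda=\infty$, cover $[0,1]$ by at most $1+1/h$ intervals of length $h$. By (G), an interval at distance about $ih$ from $\theta$ satisfies the hypothesis of Lemma 3.4 with $\omega=ch^\alpha(1+i)^{\alpha-1}$. Since $\alpha>3/2$, the series $\sum_i(1+i)^{2-2\alpha}$ converges. In both cases,

$$P\big(\Omega(h)^c\big)\le\frac C{nh^{2\alpha+1}}+\frac Che^{-cnh}.\tag{10}$$

It follows that, for fixed $j_1$, the events $\Omega(v_jb_n)$ hold for all bandwidths of the rule with $j\le j_1$, except with probability $Cv_{j_1}^{-2\alpha-1}+o(1)$.

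For $\lambda=\infty$ the tail of the same series gives more. For fixed $v$, the probability that $Z_{n,v}'$ vanishes or has the wrong sign at some $|u|\ge T$ has an upper limit which tends to $0$ as $T\to\infty$. By Steps 1 and 2, applied on increasing compact sets, the same is true of $Z_v'$.

Let $F_j$ be the event that $Z_{v_j}$ has exactly one stationary point with $|u|\le(2\lambda+2)v_j$, and that this point is a maximum lying in $[-v_j,v_j]$. By (10) and Steps 1 and 2, $P(F_j^c)\le Cv_j^{-2\alpha-1}$. By the Borel–Cantelli lemma, $F_j$ holds for all $j$ below some random index. We start the limit rule from the stationary point of any such $j$. As in (8), the outcome does not depend on this choice. In particular, $v_*<\infty$.

*Step 4: the limit rule stops.* We show that failure to stop implies one of countably many null events, each depending on the noise in a bounded set. By the Cameron–Martin theorem we may then take $\varphi=0$. In that case the signs of the derivatives at the centres of disjoint windows are independent and fair. Call $L$ such centres *valley-free* if no minus sign precedes a plus sign. This has probability $(L+1)2^{-L}$.

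Let $\lambda=\infty$. If the rule never stops, then for every $j$ the centres of $\lfloor1/(2v_j)\rfloor$ disjoint windows in $[0,1]$ are valley-free. This has probability zero.

Let $\lambda<\infty$. If the rule never stops, the peaks converge to some point $t$, which we may assume to lie in a fixed interval $[-T,T]$. The interval $J_j$ has length $4\lambda v_j$ and lies within $6\lambda v_j$ of $t$. Given $l\ge1$, choose a multiple $t'$ of $v_{3l}$ with $|t-t'|\le v_{3l}$. There are $O(8^l)$ possibilities for $t'$.

For $j=3,6,\dots,3l$, the sets

$$\{y:\lambda v_j\le|y-t'|\le7\lambda v_j\}$$

are disjoint. Divide each into $24$ cells of length $\lambda v_j/2$. The interval $J_j$ meets the $j$-th set in an interval of length at least $\lambda v_j$, so it contains a whole cell. As $\lambda\ge48$, each cell holds $12$ disjoint windows. In a cell contained in $J_j$, their centres must be valley-free. By independence, the probability of all this is

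$$O\big((8\cdot24\cdot13\cdot2^{-12})^l\big),$$

which tends to zero because $8\cdot24\cdot13=2496<2^{12}$.

Thus $v_*>0$. Since $u_*$ is a nondegenerate interior maximum, $Z''_{v_*}(u_*)<0$.

*Step 5: conclusion.* Given $\delta>0$, use Steps 3 and 4 to choose $j_1<j_2$ such that the following hold, for large $n$, except with probability $\delta$:

- the events $\Omega(v_jb_n)$ and $F_j$ occur for all relevant $j\le j_1$;
- the limit rule stops before step $j_2$.

For finite $\lambda$, all later steps take place in $[-T,T]$ with $T=(2\lambda+2)v_{j_1}$. For $\lambda=\infty$, choose $T$ so large that, except with a further probability $\delta$, the derivatives of $Z_{n,v_j}$ and $Z_{v_j}$, $j_1\le j\le j_2$, have the correct signs for $|u|\ge T$.

On these events, steps $j_1,\dots,j_2$ of both rules are given by the same functional of the curves on $[-T,T]$. It is almost surely continuous by Step 2. Step 1 and the continuous mapping theorem show that the outcomes of these steps converge in law, including whether and where the rule stops. Letting $\delta\to0$ completes the proof. ∎

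The unknown scales $b_n$ and $d_n$ cancel in suitable ratios. Scaling arguments of this kind were used by Hall and York (2001) and Deng et al. (2023).

**COROLLARY 3.8** (Simultaneous confidence intervals for location and size). *Under the assumptions of Theorem 3.7, the pair*

$$\Big(\frac{\hat\theta-\theta}{\hat h},\ \frac{\hat M-m(\theta)}{\hat h^2\,|\hat m_{\hat h}''(\hat\theta)|}\Big)$$

*converges to a law $\Lambda$ with continuous marginals which depends only on $\alpha$, $c_+/c_-$, $r$ and $\lambda$.*

*If $m''(\theta)$ exists and is negative, then $\Lambda$ depends only on $r$ and $\lambda$. In that case, choose $t_1,t_2$ with $\Lambda([-t_1,t_1]\times[-t_2,t_2])=1-\delta$. Then*

$$\hat\theta\pm t_1\hat h\qquad\text{and}\qquad\hat M\pm t_2\,\hat h^2\,|\hat m_{\hat h}''(\hat\theta)|$$

*cover $\theta$ and $m(\theta)$ simultaneously with probability tending to $1-\delta$.*

*Proof.* Convergence follows from Theorem 3.7, and $m''(\theta)<0$ gives $\alpha=2$ and $c_+=c_-$. It remains to exclude atoms, and for this we condition on $V$.

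The first coordinate of the limit equals $t$ only if $Z'_{v_j}(tv_j)=0$ for some $j$, which is a null event. The second equals $t$ only if, for some $j$, the process

$$\big(Z'_{v_j},\ Z_{v_j}+tv_j^2Z''_{v_j}\big)$$

hits the origin. Its covariance matrix is nonsingular, because $K'$ is odd while $K+tK''$ is even and has integral one. So Lemma A3 applies. ∎

**Remarks 3.9.** (i) At a quadratic peak the interval for $\theta$ has order $n^{-1/5}$, whereas the plug-in estimator of Ziegler (2004) attains $n^{-2/7}$ given a third derivative. By Theorem 3.6, an interval that is honest over all unimodal functions cannot exploit this extra smoothness.

(ii) The guarantee for the size is asymptotic, and this cannot be avoided. Raising $m$ at the single point $\theta$ preserves unimodality and, under (D), the law of the data. Hence there is no honest finite upper confidence bound for $m(\theta)$ over all unimodal functions.

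(iii) The constants in (2) are not claimed to be sharp. Nor is the length claimed to be optimal at every unimodal $m$: a flat shelf on a flank may stop the rule early, although (2) remains valid.

(iv) The proof of Theorem 3.2 uses the compact support of $K$ and the discreteness of the grid. It does not cover the Gaussian kernel with a continuously varying bandwidth.

## APPENDIX: AUXILIARY RESULTS

**A1. LEMMA.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centred, with $E\varepsilon_i^4\le\kappa(E\varepsilon_i^2)^2<\infty$ and $\kappa\ge3$. Then every linear combination $T$ of them satisfies $P(T\le0)\ge1/(4\kappa)$.*

*Proof.* We may assume $ET^2=1$. Expanding the fourth power gives $ET^4\le\kappa$. By Hölder's inequality, $1\le(E|T|)^{2/3}\kappa^{1/3}$. Finally, $E|T|=2ET^-\le2P(T<0)^{1/2}$. ∎

**A2. LEMMA.** *If $f$ is continuously differentiable on an interval $I$ of length $h$, then*

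$$\sup_If^2\le\frac2h\int_I\big(f^2+h^2f'^2\big).$$

*Moreover, a sequence of $C^3$ processes on a compact interval is tight in $C^2$ if their derivatives of orders $0,\dots,3$ have uniformly bounded second moments.*

*Proof.* Average the inequality $f(x)^2\le f(y)^2+2\int_I|ff'|$ over $y\in I$, and use $2|ff'|\le f^2/h+hf'^2$. For the second assertion, an $L^2$ bound on the third derivative bounds the Hölder-$1/2$ seminorm of the second. The first assertion, Markov's inequality and the Arzelà–Ascoli theorem then give tightness. ∎

The last lemma is a form of Bulinskaya's lemma; see Azaïs and Wschebor (2009).

**A3. LEMMA.** *Let $\xi(u)$, $u\in\mathbb R$, be an $\mathbb R^2$-valued process with $C^1$ paths, and let the vectors $\xi(u)$ have uniformly bounded densities. Then almost surely $\xi$ has no zero.*

*Proof.* It suffices to consider a compact interval and the event that $|\xi'|\le L$ there. A zero forces $|\xi|\le L\delta$ at some point of a grid of mesh $\delta$. This has probability $O(\delta^{-1}\cdot\delta^2)$, which tends to zero with $\delta$. ∎
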